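# Identifying timed automata with many clocks: a smoothed analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deterministic timed automata (DTAs) with one clock can be identified in the limit from polynomial time and data. In the worst case, DTAs with two clocks cannot. We show that this barrier does not survive a small random perturbation of the bounds in the clock guards. For every fixed number of clocks, and noise of inverse polynomial relative magnitude, the following hold with high probability: i) inequivalent DTAs are distinguished by a string of polynomial length, ii) the perturbed language is identified exactly, by a randomized algorithm, from polynomial time and data, and iii) equivalence and reachability are decided in polynomial time. All constants are written in binary. The proofs rest on a lemma that holds for any number of clocks: the strings whose timestamps use only two residues modulo $g$ determine the language obtained by tightening every bound by $g$.

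We also show that the kind of noise matters. If the same random threshold may be tested from both sides, then five clocks and three thresholds still force exponential data.

*Keywords:* deterministic timed automata, identification in the limit, smoothed analysis, shrinking

## 1. Introduction

A timed automaton [1] describes a real-time system by finitely many states and a few clocks. When no such description is available, one can try to identify it from labeled observations. A standard test of efficiency for this task is identification in the limit from polynomial time and data [6]. The algorithm must run in polynomial time, and it must be correct whenever its input contains a certain *characteristic set* of polynomial size.

Verwer, de Weerdt and Witteveen [19] set out to determine when deterministic timed automata (DTAs) pass this test. They proved that DTAs with one clock do, even with constants written in binary. They also proved that DTAs with two clocks do not, because two of them can agree on all strings of less than exponential length. Verification shows the same jump: reachability is PSPACE-complete for two clocks [8]. Later work has given query learning algorithms for one clock [2, 7] and for several clocks [18, 20]. The algorithms for several clocks come with no bound polynomial in the bit length of the constants.

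A system that watches two deadlines at once already needs two clocks. It is therefore important to know whether the lower bound describes multi-clock DTAs in general or only specially tuned ones. Smoothed analysis [17] makes this question precise. An adversary chooses an automaton, its constants are perturbed slightly at random, and the perturbed automaton is the target. Let $M$ bound the constants, and let the noise have magnitude $\sigma M$. We ask for bounds polynomial in the number of states and transitions, in $\log M$, and in $1/\sigma$.

We insist on *exact* identification. The perturbed constants still have about $\log M$ bits, and the result has to classify every timed string correctly. This includes exponentially long strings and strings that satisfy a guard with nothing to spare. Sampling time at a coarse rate and identifying a finite automaton does not achieve this.

Our main results are:

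1. Random constants alone do not help. DTAs with five clocks and three random thresholds $c$, tested as $x\le c$ and $x>c$, need exponential data (Theorem 1).
2. If the bounds are perturbed separately, or all tightened by one random margin, then DTAs with any fixed number of clocks are polynomially distinguishable with high probability (Theorem 2).
3. Under the same noise, they are identified exactly from polynomial time and data (Algorithm 1 and Theorem 3).
4. Under the same noise, equivalence and reachability are decided in polynomial time with high probability (Theorem 4 and Corollary 16).

The third result does not follow from the second. An identification algorithm faces exponentially many competing hypotheses, and these may depend on the outcome of the noise. We handle them by counting the automata that accept the target language. Tightening the guards can only increase this count, so the count is almost stationary at almost every margin.

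To our knowledge this is the first smoothed analysis of these problems, but several ingredients have a history. Rounding all timestamps with a common offset is the digitization of Henzinger, Manna and Pnueli [12]. Perturbed semantics of timed automata go back to [11, 15], and the operation of shrinking guards is due to Sankur, Bouyer and Markey [16]. Hune et al. [13] exploit the monotonicity of reachability in constants that serve only as lower or only as upper bounds. Beier and Vöcking [3] turn pseudo-polynomial algorithms into smoothed polynomial ones by increasing the precision until the answer is certified, and Section 7 follows their pattern. Selecting the first element in a random order is the idea of min-wise hashing [4], and Bshouty et al. [5] learn by drawing random consistent hypotheses. The new steps are Lemma 9, which recovers a shrunk language exactly from a regular set of tests, and the counting argument of Lemma 15.

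Sections 2 and 3 give the definitions. Section 4 contains the negative result, and Sections 5 and 6 treat distinguishability and identification. Section 7 draws the consequences for verification, and Section 8 lists what remains open.

## 2. Timed automata

As in [19], time is measured in natural numbers. A *timed string* over a finite alphabet $\Sigma$ is a sequence $\tau=(a_1,t_1)\dots(a_n,t_n)$, where $t_i\in\mathbb N$ is the delay before the symbol $a_i$. Its length is $|\tau|=n$. A *time vector* of $\tau$ is a nondecreasing integer vector $u=(u_0,\dots,u_n)$ with $u_i-u_{i-1}=t_i$. It is unique up to adding a constant to all entries. The entries of the time vector with $u_0=0$ are the *timestamps*.

A *timed automaton* is a tuple $\mathcal A=(Q,X,\Sigma,\Delta,q_0,F)$ of states, clocks, symbols, transitions, a start state and final states. A transition has a source, a target, a symbol, a guard and a set of clocks to reset. A guard is a conjunction of *bounds*. For each clock $x$ it contains at most one upper bound $x\le c$ with $c\in\mathbb Z$, and at most one lower bound $x\ge c$ with integer $c\ge1$. The trivial bound $x\ge0$ is never written.

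All clocks start at $0$. To read $(a,t)$, the automaton adds $t$ to every clock, takes a transition with symbol $a$ whose guard holds, and sets the clocks reset by that transition to $0$. The language $L(\mathcal A)$ consists of the strings that can be read along a path from $q_0$ to a final state. We do not add a garbage state: a string that cannot be read is rejected.

Along a fixed path, a bound on $x$ at step $j$ is a bound on $u_j-u_i$. Here $i<j$ is the last step that reset $x$, or $0$ if there is none.

**Definition 1.** *(DTA, separated DTA) A timed automaton is a* DTA *if, for any two transitions with the same source and symbol, one has a bound $x\le c$ and the other a bound $x\ge c'$ on the same clock, with $c'\ge c+1$. It is* separated *if this holds with $c'\ge c+2$. A $k$-DTA is a DTA with $k$ clocks.*

For satisfiable guards, the first condition is the usual disjointness of guards.

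**Definition 2.** *(shrinking) For $\delta\in\mathbb N$, the automaton $\mathcal A[\delta]$ is obtained from $\mathcal A$ by replacing every bound $x\le c$ by $x\le c-\delta$, and every bound $x\ge c$ by $x\ge c+\delta$.*

If $\mathcal A$ is any DTA and $\delta\ge1$, then $\mathcal A[\delta]$ is separated.

Unless stated otherwise, $k\ge1$ and $\Sigma$ are fixed. We write $\mathcal H(s,K)$ for the set of separated $k$-DTAs with states $1,\dots,s$, at most $s$ transitions, and constants in $[-K,K]$. The map $\mathcal A\mapsto\mathcal A[\delta]$ is an injection from $\mathcal H(s,K)$ into $\mathcal H(s,K+\delta)$.

## 3. Efficient identification under noise

A *sample* of a language $L$ is a finite set of timed strings, each labeled by its membership in $L$. Its size $\|S\|$ is its length in bits, with delays in binary.

**Definition 3.** *(characteristic set) A sample $S_{cs}$ of $L$ is* characteristic *for a deterministic algorithm if, on every sample $S\supseteq S_{cs}$ of $L$, the algorithm returns a DTA for $L$.*

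We need only one property of the noise. Let $M\ge2$ be a power of two, which sets the time scale, and let $\varphi\ge1$.

**Definition 4.** *(smoothness) A random element $\mathcal A$ of $\mathcal H(s,M)$ is* $\varphi$-smooth *if the distributions of $\mathcal A$ and $\mathcal A[1]$ have total variation distance at most $\varphi/M$. A random pair $(\mathcal A,\mathcal B)$ of elements of $\mathcal H(s,M)$ is $\varphi$-smooth if the same holds for $(\mathcal A,\mathcal B)$ and $(\mathcal A[1],\mathcal B[1])$.*

Applying a map to two distributions does not increase their distance. The triangle inequality therefore gives

$$d_{TV}(\mathcal A,\mathcal A[\delta])\le\delta\varphi/M, \tag{1}$$

and likewise for pairs.

**Example 1.** *Let $T=\sigma M$ be a positive integer, and suppose that all resulting constants lie in $[-M,M]$.*

- *One random margin. Take any $k$-DTA $\mathcal A_0$ and draw $t$ uniformly from $\{1,\dots,T\}$. Then $\mathcal A_0[t]$ is $(1/\sigma)$-smooth.*
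- *Independent noise. Fix the transition structure, and draw each of its $m$ bounds independently and uniformly from its own interval of $T$ integers. If all outcomes are separated DTAs, the result is $(m/\sigma)$-smooth. This covers tightening the bounds of an arbitrary DTA by independent amounts in $\{1,\dots,T\}$. It also covers noise in both directions, as long as lower bounds stay positive and competing guards stay apart. Several upper bounds, or several lower bounds, may share one random constant.*

Our algorithm has a tape of random bits. Once the tape is fixed, the algorithm is deterministic and Definition 3 applies.

**Definition 5.** *(efficient identification under noise) An algorithm with a random tape* identifies $k$-DTAs efficiently under noise *if there are polynomials $p$ and $q$ such that:*

1. *given $M$ and a sample $S$, it runs in time $p(\|S\|,\log M)$;*
2. *for every $\varphi$-smooth $\mathcal A$ in $\mathcal H(s,M)$ and every $0<\varepsilon<1$, with probability at least $1-\varepsilon$ over $\mathcal A$ and the tape, $L(\mathcal A)$ has a characteristic set of size at most $q(s,\log M,\varphi,1/\varepsilon)$.*

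The tape is independent of $\mathcal A$, and the characteristic set may depend on both. The algorithm is not told $s$, $\varphi$, $\varepsilon$ or the unperturbed automaton.

## 4. Random thresholds do not make DTAs efficiently identifiable

Definition 4 lets upper and lower bounds move relative to each other. Another natural model perturbs *thresholds*: a constant $c$ is drawn at random, and the automaton may test both $x\le c$ and $x>c$, in as many places as it likes. We show that the lower bound of [19] persists in that model. It does so without equality guards, and with constants of nearly the same size.

Let $U=2^{11n}$. Draw integers $c_0,c_1,c_2$ independently and uniformly from $[50U,51U)$, $[52U,53U)$ and $[48U,49U)$, respectively.

**Proposition 6.** *There are 5-DTAs $\mathcal A_n$ with $O(n)$ states and transitions, in which every nontrivial guard is a single test $x\le c_i$ or $x>c_i$, such that with probability $1-o(1)$ the language $L(\mathcal A_n)$ is nonempty and contains no string of length at most $2^{n/3}$.*

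*Proof.* Put $\alpha=c_1-c_0$ and $\beta=c_0-c_2$. Both lie in $(U,3U)$. For $(a,b)\in\mathbb N^2\setminus\{(0,0)\}$ and $z\ge1$,

$$\Pr\big[\,|a\alpha-b\beta|\le z\,\big]\le 3z/U. \tag{2}$$

Indeed, if $a\ge1$ and we fix $c_0$ and $c_2$, then at most $2z+1$ values of $c_1$ qualify. If $b\ge1$, exchange the roles of $c_1$ and $c_2$.

*The automaton.* There are three *early* clocks $x_o,x_p,x_e$ and two *late* clocks $y_o,y_q$. A *beat* of a clock with constant $c$ is a transition that carries the name of the clock as its symbol and resets the clock. Its guard says that the clock is at most $c$ if the clock is early, and greater than $c$ if it is late. In a *round*, each of a specified set of clocks beats once, in an order chosen by the input. Beats use $c_0$ unless stated otherwise. The automaton accepts after $n$ stages, each of the following form.

1. In an opening round, $x_o$, $y_o$ and $x_e$ beat. The beat of $x_o$ also resets $x_p$, and the beat of $y_o$ also resets $y_q$. In the first stage only, $x_e$ uses $c_1$.
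2. One or more *moves* follow. A move consists of an unguarded symbol $i\in\{1,2\}$ and two rounds of all five clocks. Clock $x_p$ uses $c_i$ in the first of these rounds, and $y_q$ uses $c_i$ in both.
3. After an unguarded symbol $0$, all five clocks beat in a closing round. Here $y_o$ must beat before $x_p$, and $y_q$ before $x_e$. Then $x_p$ and $x_e$ exchange names.

Each stage takes a constant number of states, and each state has at most one transition per symbol.

*Accepted strings are long.* Give every clock a *nominal time*, initially $0$. A beat with constant $c$ adds $c$ to it. A clock that is reset by another clock's beat inherits that clock's nominal time. By induction, the last reset of an early clock is no later than its nominal time, and that of a late clock is no earlier.

After $h$ rounds, $x_o$ and $y_o$ have nominal time $hc_0$. Call the nominal time of a clock minus $hc_0$ its *offset*. Suppose stage $j$ has $a_j$ moves of type 1 and $b_j$ of type 2. Put $p_j=a_j\alpha-b_j\beta$ and $p_0=\alpha$. In the closing round of stage $j$, the offsets of $x_p$, $y_q$ and $x_e$ are $p_j$, $2p_j$ and $p_{j-1}$. The required order of the beats gives

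$$0\le p_j\qquad\text{and}\qquad 2p_j\le p_{j-1}.$$

So an accepted string $\tau$ has $0\le a_n\alpha-b_n\beta\le3U2^{-n}$, with $1\le a_n+b_n\le|\tau|$. By (2) and a union bound, the probability that this is possible with $|\tau|\le2^{n/3}$ is $O(2^{-n/3})$.

*Some string is accepted.* Let $D=6\cdot4^n$. By Dirichlet's approximation theorem, there are integers $1\le a\le D$ and $0\le b\le3D+1$ such that $\gamma=a\alpha-b\beta$ satisfies $|\gamma|\le\beta/D\le U4^{-n}/2$. By (2) and a union bound over these pairs, $|\gamma|>U/D^3$ with probability $1-O(1/D)$. Assume that this holds.

For $1\le j\le n$, the interval $I_j=[U4^{-j},\frac32U4^{-j}]$ lies in $(0,\alpha)$ and has length at least $|\gamma|$. If $\gamma>0$, the progression $\gamma,2\gamma,\dots$ meets $I_j$ within $3D^3$ terms. If $\gamma<0$, the progression $\alpha+\gamma,\alpha+2\gamma,\dots$ does. Hence $O(D^4)$ moves suffice to obtain $p_j\in I_j$. With these choices, both $p_j$ and $p_{j-1}-2p_j$ are at least $U4^{-n}=2^{9n}$.

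Order the moves of a stage as follows. While both types remain, take type 1 if the offset of $x_p$ is at most $0$, and type 2 otherwise. Then take the remaining moves. The offset of $x_p$ stays in $[-3U,3U]$, and all offsets stay in $[-6U,6U]$.

Let early clocks beat at value exactly $c$, and late clocks at value $c+1$. A late clock then lags behind its nominal time by at most the total number of rounds. This number is $O(nD^4)$, which is less than $2^{9n}$ for large $n$. Every beat of round $h$ thus lies within $7U$ of $hc_0$, so rounds do not overlap. The lag is also too small to disturb the order required in closing rounds. The resulting string is accepted. □

**Theorem 1.** *No algorithm, with or without a random tape, has characteristic sets of size polynomial in $n$ with probability at least $2/3$ both for $L(\mathcal A_n)$ and for the empty language.*

*Proof.* We use the argument of [19, Lemma 9]. For large $n$, with positive probability both characteristic sets exist and the conclusion of Proposition 6 holds. All strings in the two sets are then negative examples of both languages. On their union, the algorithm would have to return a DTA for both languages. □

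This also answers a question of [19, Section 8]: allowing each guard to mention only one clock does not make DTAs efficiently identifiable.

## 5. Perturbed DTAs are polynomially distinguishable

We now return to the noise of Definition 4. We first show that a restricted set of strings determines a shrunk language. We then show that a DTA behaves on these strings like a short list of small finite automata.

Call two timed strings *neighbors* if they have the same symbols and have time vectors whose difference has all entries in $\{0,1\}$. Each quantity $u_j-u_i$ differs by at most $1$ between neighbors.

**Lemma 7.** *If a separated DTA accepts two neighbors, then it accepts them along the same path.*

*Proof.* Consider the first step at which the paths differ. The two transitions have the same source and symbol. Each clock was last reset at the same step on both paths, so its two values differ by at most $1$. This contradicts separation. □

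**Definition 8.** *(coarse string) A timed string is* $g$-coarse *if the entries of its time vector lie in at most two residue classes modulo $g$.*

One residue class would correspond to sampling time with period $g$. The second class makes it possible to measure a bound exactly.

**Lemma 9.** *Let $g\ge1$, and let $\mathcal A$ and $\mathcal B$ be separated DTAs with any number of clocks. If they agree on all $g$-coarse strings, then $L(\mathcal A[g])=L(\mathcal B[g])$.*

*Proof.* By symmetry, it suffices to take $\tau\in L(\mathcal A[g])$ and show that $\tau\in L(\mathcal B[g])$. Let $u=(u_0,\dots,u_n)$ be a time vector of $\tau$. We identify a nondecreasing integer vector with the string that has this time vector and the symbols of $\tau$.

For an integer $z$, define $w^z$ by $w^z_l=g\lceil(u_l+z)/g\rceil$. Let $e^z$ be the indicator vector of the indices $l$ with $u_l+z\equiv0\pmod g$. Then $w^{z+1}=w^z+ge^z$. The *probes* are the following vectors, for $0\le z<g$.

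- Type (i): the vectors $w^z+re^z$, for integers $0\le r\le g$.
- Type (ii): the vectors $w^{z,j,\theta}$, for $0\le j\le n$ and integers $u_j+z\le\theta\le u_j+z+g$. Entry $l$ of $w^{z,j,\theta}$ is $w^z_l$ if $l<j$, and $\max(w^z_l,\theta)$ if $l\ge j$.

*Both automata accept every probe.* A probe of type (i) lies on the segment from $w^z$ to $w^{z+1}$, so it is nondecreasing. A probe of type (ii) is clearly nondecreasing. The entries of a probe are congruent to $0$ or $r$, or to $0$ or $\theta$, so every probe is $g$-coarse.

Every probe $v$ with parameter $z$ satisfies

$$u_l+z\le v_l\le u_l+z+g\qquad\text{for all }l.$$

Hence $v_j-v_i$ differs from $u_j-u_i$ by at most $g$, for all $i$ and $j$. Since $\tau\in L(\mathcal A[g])$, the automaton $\mathcal A$ accepts $v$ along the path of $\tau$. By assumption, $\mathcal B$ accepts $v$ too.

*All probes follow one path in $\mathcal B$.* Increasing $r$ or $\theta$ by one turns a probe into a neighbor. The probes of type (i) connect $w^0,\dots,w^{g-1}$ in this way. Each family of type (ii) starts at $w^{z,j,u_j+z}=w^z$. By Lemma 7, $\mathcal B$ accepts all probes along a single path $\pi$.

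*The string $\tau$ satisfies the bounds of $\pi$ with margin $g$.* Consider a bound of $\pi$ between steps $i<j$.

Suppose it is an upper bound $c$. Choose $z$ with $u_i+z\equiv0\pmod g$, and take $v=w^{z,j,u_j+z+g}$. Then $v_i=u_i+z$ and $v_j=u_j+z+g$. From $v_j-v_i\le c$ we get $u_j-u_i\le c-g$.

Suppose it is a lower bound $c\ge1$. Choose $z$ with $u_j+z\equiv0\pmod g$, and take $v=w^{z,i,u_i+z+g}$. Then $v_i=u_i+z+g$ and $v_j=\max(u_j+z,v_i)$. Thus $\max(u_j-u_i-g,0)\ge c\ge1$, which gives $u_j-u_i\ge c+g$.

So $\mathcal B[g]$ accepts $\tau$ along $\pi$. □

In particular, equivalent separated DTAs stay equivalent when both are shrunk by the same amount. For a $\varphi$-smooth pair and $\delta\ge1$, this and (1) give

$$\begin{aligned}&\Pr\big[L(\mathcal A)\ne L(\mathcal B)\text{ and }L(\mathcal A[\delta])=L(\mathcal B[\delta])\big]\\&\qquad=\Pr\big[L(\mathcal A[\delta])=L(\mathcal B[\delta])\big]-\Pr\big[L(\mathcal A)=L(\mathcal B)\big]\le\delta\varphi/M.\end{aligned}\tag{3}$$

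We next describe coarse strings by words over a finite alphabet. For an integer $N\ge1$, called the *resolution*, put

$$g=g_N=\max(2,\lfloor M/N\rfloor),\qquad Z=8N+2,\qquad\Gamma=\Sigma\times\{0,\dots,Z+1\}.$$

Then $M/(2N)\le g\le M$. Moreover, either $g\le M/N$, or $g=2$ and every string is $g$-coarse.

Fix $r\in\{1,\dots,g-1\}$. Divide time, starting from $0$, into *ticks* of alternating lengths $r,g-r,r,g-r,\dots$. A word $\omega=(a_1,h_1)\dots(a_n,h_n)\in\Gamma^*$ denotes the timed string $\omega\langle r\rangle$ that waits $h_i$ ticks before $a_i$. This string is $g$-coarse, and for fixed $r$ it determines $\omega$.

**Definition 10.** *(profile) The* $N$-profile *of a timed language $L$, or of a DTA for $L$, is the function that maps each $r\in\{1,\dots,g-1\}$ to $P_r=\{\omega\in\Gamma^*\mid\omega\langle r\rangle\in L\}$. A* change point *is an $r\ge2$ with $P_r\ne P_{r-1}$.*

**Lemma 11.** *Let $\mathcal A,\mathcal B\in\mathcal H(s,2M)$.*

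1. *Each language $P_r$ in the $N$-profile of $\mathcal A$ is accepted by a deterministic finite automaton (DFA) with at most $2s(8N+3)^k+1$ states. There are at most $4ks$ change points.*
2. *The change points, and DFAs for $r=1$ and for each change point, can be computed in time polynomial in $s$, $N$, $\log M$ and $|\Sigma|$.*
3. *$\mathcal A$ and $\mathcal B$ have the same $N$-profile if and only if they agree on all $g$-coarse strings. If the profiles differ, a distinguishing string $\omega\langle r\rangle$ of length at most $4s(8N+3)^k$ can be found in polynomial time.*

*Proof.* Any $Z$ consecutive ticks last $(4N+1)g>2M$ time units. The DFA stores the state of $\mathcal A$, the parity of the total number of ticks, and for each clock the number $h$ of ticks since its last reset, capped at $Z$. One further state rejects everything.

If $h=Z$, the clock exceeds all constants. If $h<Z$ is even, its value is $hg/2$. If $h$ is odd, its value is $(h-1)g/2+r$ or $(h+1)g/2-r$, according to the stored parity. The DFA can therefore evaluate every guard.

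Each bound changes its truth value between two consecutive integers $e$ and $e+1$. By the formulas above, the DFAs for $r$ and $r+1$ are identical unless $r\equiv e$ or $-r-1\equiv e\pmod g$ for some bound. There are at most $2ks$ bounds. This leaves at most $4ks$ explicit candidates for change points, which can be checked by testing DFA equivalence. Parts 1 and 2 follow.

For part 3, take a $g$-coarse string. Its timestamps are congruent to $0$ or $r$ for some $1\le r<g$, so each delay is a whole number of ticks. If a delay has more than $Z+1$ ticks, remove pairs of ticks until $Z$ or $Z+1$ remain. The other delays do not change. Every clock value either stays the same or exceeds $2M$ both before and after the change. We obtain a string $\omega\langle r\rangle$ that both automata classify as they do the original. So equal profiles imply agreement on all $g$-coarse strings, and the converse is immediate.

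To compare two profiles, it suffices to compare DFAs at $r=1$ and at the change points of either profile. Inequivalent DFAs with $d_1$ and $d_2$ states differ on a word of length at most $d_1+d_2-2$, and a shortest such word can be found in polynomial time. □

**Theorem 2.** *Let $(\mathcal A,\mathcal B)$ be a $\varphi$-smooth pair in $\mathcal H(s,M)$, and let $N\ge1$. With probability at least $1-\varphi/N$, either $L(\mathcal A)=L(\mathcal B)$, or the two languages differ on a string of length at most $4s(8N+3)^k$.*

*Proof.* Suppose the languages differ, but not on such a string. By Lemma 11, the automata agree on all $g$-coarse strings. This is impossible if $g=2$, so $g\le M/N$. Lemma 9 gives $L(\mathcal A[g])=L(\mathcal B[g])$. By (3), this happens with probability at most $g\varphi/M\le\varphi/N$. □

The length bound does not depend on $M$. Nor do the two automata have to be perturbed independently: the theorem applies to any two $k$-DTAs that are shrunk by the same random margin.

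## 6. Perturbed DTAs are efficiently identifiable

Theorem 2 compares the target with one competitor, and its failure probability is only inverse polynomial. A union bound over all hypotheses is therefore out of reach. We do not try to show that every automaton with the right profile has the right language. We show instead that:

- the profile of the target can be identified efficiently (Lemma 13);
- with high probability, an automaton chosen at random among those with this profile has the right language (Lemma 15).

### 6.1. An algorithm for identifying perturbed DTAs

*Identifying a profile.* We use the following classical result [9, 14]; see also [6]. There is a deterministic algorithm, RPNI, that returns a DFA from labeled words over $\Gamma$, in time polynomial in $|\Gamma|$ and the size of its input. Every language with a $d$-state DFA has a characteristic set for RPNI of size polynomial in $d$ and $|\Gamma|$.

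The procedure profile$(S,N)$ first computes the set

$$R=\{1\}\cup\{\,2\le r<g\mid S\text{ contains some }\omega\langle r-1\rangle\text{ and }\omega\langle r\rangle\text{ with different labels}\,\}.$$

For each $r\in R$, it runs RPNI on the words $\omega$ for which $\omega\langle r\rangle$ occurs in $S$, with the labels of these strings. The resulting DFA is its guess for all positions from $r$ up to, but excluding, the next element of $R$.

*The random choices.* Fix an injective encoding of $\mathcal H(s,3M)$ by bit strings of length $\ell(s)=O(s\log(sM))$, where $\ell$ is nondecreasing and decoding takes polynomial time. From its tape, the algorithm draws independently:

- an integer $K$, uniform in $\{M+1,\dots,2M\}$;
- for each $s$, a uniformly random affine map $f_s:\mathbb F_2^{\ell(s)}\to\mathbb F_2^{\ell(s)}$.

The values of $f_s$ on distinct codes are uniform and pairwise independent. We order $\mathcal H(s,K)$ by these values, read as binary numbers, and break ties by the codes. The word *first* always refers to this order.

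*Finding a hypothesis.* Whether an automaton has a given profile can be checked in polynomial time. The first such automaton in $\mathcal H(s,K)$ can thus be found by binary search with an NP oracle.

To do without the oracle, we let the sample suggest candidates. Fix a symbol $a$, and say that the string $(a,b_1)\dots(a,b_\ell)$ *spells* the code $b_1\dots b_\ell\in\{0,1\}^\ell$. Encoding hypotheses in examples is a familiar device; see the discussion in [10]. By itself it achieves nothing under Definition 3, since the sample may also spell any number of wrong automata. The work lies in choosing among them.

---

**Algorithm 1** Identifying perturbed $k$-DTAs

**Require:** the time scale $M$ and a sample $S$
**Ensure:** a DTA consistent with $S$

```
for all pairs (s, N) of positive integers with s + N ≤ ‖S‖,
        in order of increasing s + N, and then of increasing s, do
    P := profile(S, N)
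    C := the automata in H(s, K) that have N-profile P
         and whose code is spelled by a string in S
    if C is nonempty and its first element B is consistent with S then
        return B
end for
return a tree-shaped DTA that accepts exactly the positive strings of S
```

---

**Proposition 12.** *Algorithm 1 runs in time polynomial in $\|S\|$ and $\log M$.*

*Proof.* There are at most $\|S\|^2$ iterations. If $\omega\langle r-1\rangle\ne\omega\langle r\rangle$, then $r$ is the residue of a timestamp of $\omega\langle r\rangle$. So $R$ can be computed by trying the residues that occur in $S$, and $|R|\le\|S\|+1$. There are at most $\|S\|$ candidates. By Lemma 11, each can be compared with $P$ in polynomial time. □

### 6.2. Polynomial characteristic sets for perturbed DTAs

The first step involves no randomness.

**Lemma 13.** *For every $\mathcal A\in\mathcal H(s,M)$ and every $N$, there is a sample $S_N$ of $L(\mathcal A)$, of size polynomial in $s$, $N$ and $\log M$, such that profile$(S,N)$ returns the $N$-profile of $\mathcal A$ on every sample $S\supseteq S_N$ of $L(\mathcal A)$.*

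*Proof.* For each change point $r$, take a shortest word $\omega$ on which $P_{r-1}$ and $P_r$ differ, and include $\omega\langle r-1\rangle$ and $\omega\langle r\rangle$. This puts every change point in $R$. Correctly labeled examples cannot put any other $r\ge2$ in $R$. So $R$ is the same for all samples under consideration.

For each $r\in R$, also include $\omega\langle r\rangle$ for every $\omega$ in a characteristic set of $P_r$ for RPNI. The input to RPNI is then a sample of $P_r$ that contains this set, so RPNI returns a DFA for $P_r$.

The number and the lengths of the strings are polynomial by Lemma 11. Their delays are at most $(Z+1)M$. □

The second step is a standard property of pairwise independent hashing.

**Lemma 14.** *Let $D$ and $E$ be fixed disjoint sets of codes of length $\ell=\ell(s)$, with $|D|\le\eta|E|$ and $0<\eta\le1$. With probability at least $1-3\sqrt\eta$ over $f_s$, no element of $D$ is first in $D\cup E$.*

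*Proof.* We may assume that $D$ is nonempty, so $\eta|E|\ge1$. Choose the integer power of two $\theta$ with $1\le\theta|E|\sqrt\eta<2$. Then $2^{-\ell}\le\theta\le1$. Call a code *low* if its value is below $\theta2^\ell$, which has probability $\theta$.

Some element of $D$ is low with probability at most $\theta\eta|E|<2\sqrt\eta$. By pairwise independence and Chebyshev's inequality, no element of $E$ is low with probability at most $1/(\theta|E|)\le\sqrt\eta$. Outside these two events, the first element lies in $E$. □

For the target $\mathcal A$, let $V(s,N)$ be the set of automata in $\mathcal H(s,K)$ with the same $N$-profile as $\mathcal A$. Call the pair $(s,N)$ *sound* if $V(s,N)$ is empty or its first element accepts $L(\mathcal A)$. In the next lemma, $s$ need not be the size of the target.

**Lemma 15.** *Let $\mathcal A$ be $\varphi$-smooth, let $0<\varepsilon<1$, and let $N\ge144\,\varphi\,(\ell(s)+1)/\varepsilon^3$. Then $(s,N)$ is sound with probability at least $1-\varepsilon$ over $\mathcal A$, $K$ and $f_s$.*

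*Proof.* Write $V=V(s,N)$ and $\ell=\ell(s)$. Let $E\subseteq V$ be the set of automata in $\mathcal H(s,K)$ that accept $L(\mathcal A)$. If $g=2$, then $V=E$ and we are done. So assume that $g\le M/N$.

For a DTA $\mathcal C$ and an integer $J\le3M$, let

$$\nu(\mathcal C,J)=\big|\{\mathcal B\in\mathcal H(s,J)\mid L(\mathcal B)=L(\mathcal C)\}\big|.$$

Put $\Phi(\mathcal C,J)=1+\log_2\nu(\mathcal C,J)$ if this count is positive, and $\Phi(\mathcal C,J)=0$ otherwise. Then $0\le\Phi\le\ell+1$.

Every $\mathcal B\in V$ satisfies $L(\mathcal B[g])=L(\mathcal A[g])$, by Lemmas 11 and 9. Shrinking by $g$ is an injection from $\mathcal H(s,K)$ into $\mathcal H(s,K+g)$, and $K+g\le3M$. Hence

$$\nu(\mathcal A,K)=|E|\le|V|\le\nu(\mathcal A[g],K+g). \tag{4}$$

In particular, the random variable $Y=\Phi(\mathcal A[g],K+g)-\Phi(\mathcal A,K)$ is nonnegative.

The distributions of $K$ and $K+g$ have distance $g/M$. By (1) and independence, the distributions of $(\mathcal A,K)$ and $(\mathcal A[g],K+g)$ have distance at most $g(\varphi+1)/M\le2\varphi/N$. Therefore

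$$\mathbb E[Y]\le2\varphi(\ell+1)/N.$$

Let $\eta=\varepsilon^2/36$, and suppose that $|V|>(1+\eta)|E|$. By (4), we have $Y\ge1$ if $E$ is empty, and $Y\ge\log_2(1+\eta)\ge\eta$ otherwise. By Markov's inequality, this case has probability at most $2\varphi(\ell+1)/(N\eta)\le\varepsilon/2$.

In the remaining case, $D=V\setminus E$ satisfies $|D|\le\eta|E|$. The sets $D$ and $E$ depend only on $\mathcal A$ and $K$, so they are independent of $f_s$. By Lemma 14, an element of $D$ comes first with probability at most $3\sqrt\eta=\varepsilon/2$. □

One difficulty remains. The algorithm does not know the right pair $(s,N)$, so it tries smaller pairs first. It must not get stuck there on a wrong automaton that only long strings can refute. We exclude this by applying Lemma 15 a second time, at a finer resolution.

**Theorem 3.** *For every fixed $k$, Algorithm 1 identifies $k$-DTAs efficiently under noise.*

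*Proof.* Proposition 12 gives the time bound. Let $\mathcal A$ be $\varphi$-smooth in $\mathcal H(s_0,M)$, and put

$$N_0=\left\lceil\frac{144\,\varphi\,(\ell(s_0)+1)}{(\varepsilon/2)^3}\right\rceil,\qquad n_0=s_0+N_0,\qquad N_1=\left\lceil\frac{144\,\varphi\,(\ell(n_0)+1)}{(\varepsilon/(2n_0))^3}\right\rceil.$$

These numbers are polynomial in $s_0$, $\log M$, $\varphi$ and $1/\varepsilon$. By Lemma 15, with probability at least $1-\varepsilon$, the pair $(s_0,N_0)$ and all pairs $(s,N_1)$ with $s\le n_0$ are sound. Fix a target and a tape for which this holds.

For each pair with $s+N\le n_0$ and $V(s,N)\ne\emptyset$, let $\mathcal B_{s,N}$ be the first element of $V(s,N)$. The set $V(s_0,N_0)$ contains $\mathcal A$. So $\mathcal B_{s_0,N_0}$ exists, and by soundness it accepts $L(\mathcal A)$.

*Every wrong $\mathcal B_{s,N}$ has a short counterexample.* Suppose that $\mathcal B=\mathcal B_{s,N}$ belongs to $V(s,N_1)$. By soundness, the first element $\mathcal B'$ of $V(s,N_1)$ accepts $L(\mathcal A)$, and so it belongs to $V(s,N)$. Thus $\mathcal B$ and $\mathcal B'$ both lie in both sets, and each is first in one of them. The two sets are ordered in the same way, so $\mathcal B=\mathcal B'$ and $\mathcal B$ is correct. It follows that a wrong $\mathcal B_{s,N}$ does not have the $N_1$-profile of $\mathcal A$. By Lemma 11, it differs from $\mathcal A$ on a string of length at most $4n_0(8N_1+3)^k$, with delays at most $(8N_1+3)M$.

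*The characteristic set.* Let $S_{cs}$ consist of the following strings, labeled according to $L(\mathcal A)$:

1. the samples $S_N$ of Lemma 13, for all $N\le n_0$;
2. for each $\mathcal B_{s,N}$, the string that spells its code;
3. for each wrong $\mathcal B_{s,N}$, a counterexample as above;
4. one string of length $n_0$ with zero delays, so that $\|S_{cs}\|\ge n_0$.

Its size is polynomial in $s_0$, $\log M$, $\varphi$ and $1/\varepsilon$.

Let $S\supseteq S_{cs}$ be any sample of $L(\mathcal A)$, and consider an iteration with $s+N\le n_0$. By item 1, $P$ is the true profile, so $C\subseteq V(s,N)$. If $V(s,N)$ is nonempty, item 2 puts $\mathcal B_{s,N}$ in $C$. It is then the first element of $C$, whatever else $S$ spells. By item 3, it is consistent with $S$ exactly when it accepts $L(\mathcal A)$.

So none of these iterations returns a wrong automaton. By item 4, the pair $(s_0,N_0)$ is in the range of the loop, and the algorithm returns a correct automaton in that iteration at the latest. □

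The result is a single DTA with $k$ clocks, and it is the same DTA for all $S\supseteq S_{cs}$. If an NP oracle is used to search all of $\mathcal H(s,K)$, the same proof works without item 2.

## 7. The power of clocks under noise

Verwer et al. [19] observed that short distinguishing strings also bear on verification. In our setting they give an exact algorithm for equivalence, a problem that is PSPACE-hard for two clocks in the worst case [8]. The reason is that Lemma 9 supplies a certificate of equivalence: loosen all bounds by $g$ and compare profiles.

**Theorem 4.** *For every fixed $k$, there is a deterministic algorithm that, given $M$ and $\mathcal A,\mathcal B\in\mathcal H(s,M)$, decides whether $L(\mathcal A)=L(\mathcal B)$ and returns a distinguishing string if not. It is always correct. On a $\varphi$-smooth pair, with probability at least $1-\varepsilon$, it runs in time polynomial in $s$, $|\Sigma|$, $\log M$ and $\varphi/\varepsilon$.*

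*Proof.* For $N=1,2,4,\dots$, with $g=g_N$, perform the following steps.

1. If the $N$-profiles of $\mathcal A$ and $\mathcal B$ differ, return a distinguishing string.
2. If $g=2$, report equivalence.
3. Loosen every bound of both automata by $g$. If the results $\mathcal A'$ and $\mathcal B'$ are separated DTAs, with positive lower bounds, and have the same $N$-profile, report equivalence.

Steps 1 and 2 are correct by Lemma 11. In step 3, the constants lie in $[-2M,2M]$, and we have $\mathcal A=\mathcal A'[g]$ and $\mathcal B=\mathcal B'[g]$. So this step is correct by Lemmas 11 and 9. The algorithm stops at $N=M$ at the latest.

Fix $N$ with $g>2$, and let $W$ be the set of pairs in $\mathcal H(s,M)$ on which these steps give no answer. By (1),

$$\Pr[(\mathcal A,\mathcal B)\in W]\le\varphi/N+\Pr[(\mathcal A[g],\mathcal B[g])\in W].$$

Suppose that $(\mathcal A[g],\mathcal B[g])\in W$. Step 3 gave no answer, so $\mathcal A$ and $\mathcal B$ have different profiles, and $L(\mathcal A)\ne L(\mathcal B)$. Step 1 gave no answer, so Lemma 9 yields $L(\mathcal A[2g])=L(\mathcal B[2g])$. By (3), this has probability at most $2\varphi/N$.

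The algorithm thus goes past resolution $N$ with probability at most $3\varphi/N$. By Lemma 11, its running time up to that point is polynomial in $s$, $|\Sigma|$, $\log M$ and $N$. □

**Corollary 16.** *Take a timed automaton with a fixed number of clocks, deterministic or not, and perturb its bounds as in Example 1. With probability at least $1-\varepsilon$, reachability of a given state is decided exactly in time polynomial in the size of the automaton, $\log M$, $1/\sigma$ and $1/\varepsilon$.*

*Proof.* Give each transition its own symbol, which makes the automaton a separated DTA. Make the given state the only final state. Apply Theorem 4 to this DTA and a DTA with no transitions and no final states. □

The polynomial dependence on $1/\sigma$ in Theorems 2 and 3 cannot be made logarithmic. Consider the two-clock automaton of [19, Figure 2], with each delay limited to about $\sigma M$ and a total duration of about $M$ required. Its shortest accepted string has length $\Omega(1/\sigma)$, and this survives noise of order $\sigma M$.

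Our results separate this effect from a second one. A large ratio between constants forces long strings, but only in proportion to the ratio. Exact arithmetic relations between upper and lower bounds can force exponentially long strings even when all constants are about equal, as in Proposition 6. Theorem 2 shows that, for a fixed number of clocks, this second source of power is lost at almost every margin.

## 8. Summary and future work

We have shown the following, for every fixed number of clocks and with constants in binary:

1. Coarse strings determine the shrunk language of a separated DTA exactly (Lemma 9).
2. Perturbed DTAs are polynomially distinguishable with high probability (Theorem 2).
3. Perturbed DTAs can be identified exactly from polynomial time and data (Theorem 3).
4. Their equivalence and reachability problems take polynomial time with high probability (Theorem 4 and Corollary 16).

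The boundary between one clock and two is therefore a feature of the worst case. It disappears when upper and lower bounds are perturbed relative to each other. Moving shared thresholds is not enough to make all DTAs efficiently identifiable (Theorem 1).

*Future work.* Algorithm 1 uses a random tape, and it relies on the sample, or on an NP oracle, to propose automata with a given profile. The identification of the profile needs neither. We do not know whether a deterministic state merging algorithm, or a polynomial-time query learning algorithm, can go from the profile to the exact language.

There is also a gap between our two noise models. Suppose that thresholds are perturbed independently, and that each is used only in one pair of complementary guards leaving one state. Such automata are not separated, while the construction of Section 4 shares its thresholds among many states. This case is open, as is the least number of clocks for which Theorem 1 holds.
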